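# Causal Survival Analysis in Large Clusters when Interference Is Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimators of survival effects under clustered interference divide by the probability of a cluster's whole treatment vector. The number of clusters they need can therefore grow exponentially with the cluster size $n$. This paper asks whether that cost remains when interference is due to contagion, meaning only that a unit's treatment cannot affect others before the unit has had the event. This restriction is shown to force the potential event times to form a decision tree in which every query can produce a case. For limited outbreaks, the counterfactual risk is then an analytic function of coverage, with bounds free of $n$, and estimators are constructed from this property. With independent treatment uptake and at most $d$ cases per cluster, the logarithm of the number of clusters needed for accuracy $\delta$ has exact order $K\log(2+n/K)$, where $K=d+\log(1/\delta)$. For fixed $d$, consistent estimation from $m$ clusters is possible if and only if $\log n=o(\log m)$, and the exact minimax exponent is obtained. No network, exposure mapping, hazard model, or independence between units' outcomes is assumed.

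## 1 Introduction

A vaccine study can be used to ask what the risk of infection would have been at a different level of coverage. The question is difficult because treatment may be confounded, infection times may be censored, and one person's vaccination may protect another. When interference is confined to clusters, the target is usually the mean outcome under a treatment allocation policy (Tchetgen Tchetgen and VanderWeele, 2012). Efficient estimators are available for uncensored outcomes (Park and Kang, 2022; Lee et al., 2025). Chakladar et al. (2022) allowed censoring under parametric models, and Lee et al. (2024) gave nonparametric estimators with parametric convergence rates.

The theory of Lee et al. (2024) assumes bounded cluster size, and the size matters. Suppose $n$ units take treatment independently with probability $p$, and the policy changes $p$ to $\alpha$. The cluster weight then has second moment
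$$\big[1+(\alpha-p)^2/\{p(1-p)\}\big]^n. \tag{1}$$
Their cholera study has clusters of up to 239 people, but only 458 cases in 5,625 clusters. If protection spreads only by preventing transmission, the number of cases would seem more relevant than the number of people. Survival outcomes allow this idea to be stated without a model, because potential event times say who is infected before whom.

Existing ways of avoiding (1) restrict the form of the outcome regression. Cortez-Rodriguez et al. (2023) assume interactions of low order. Sengupta et al. (2025) assume a given linear subspace, which covers additive, stratified, and nearest neighbor interference. Contagion implies no such restriction (Section 2.3). Work on contagion itself has mainly concerned definitions and identification (Ogburn and VanderWeele, 2014; Cai, Loh and Crawford, 2021). The closest is Cai, Kenah and Crawford (2021), who combine a related exclusion restriction with conditional independence of latent infection times and estimate effects through hazard models.

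Here the statistical value of the time ordering alone is determined. For fixed accuracy and outbreak size, it reduces the required number of clusters from exponential to polynomial in $n$. Matching lower bounds are proved. Unmeasured shared causes of infection, effects on infectiousness, and behavioral responses to an outbreak are all allowed.

Several of the tools are borrowed. The trees that arise have bounded rank in the sense of Ehrenfeucht and Haussler (1989), and exploration by decision trees is standard in percolation (Duminil-Copin et al., 2019). Truncating a Taylor series after a change of variable is a classical method of continuation (Barvinok, 2016; Trefethen, 2020). The first order term used below corresponds to the marginal policy effect of Hu et al. (2022). Bounded analytic functions give minimax lower bounds in Polyanskiy et al. (2017), and a harmonic measure governs extrapolation over covariates in *Extrapolation beyond overlap* (2026). In the present problem analyticity is not assumed. It follows, with its exact domain, from a causal restriction.

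## 2 Causal estimands with interference by contagion

### 2.1 Data structure

There are $m$ independent and identically distributed clusters, and the cluster index is usually omitted. A cluster has size $N\le n$, covariates $\mathbf X$, and treatments $\mathbf A\in\{0,1\}^N$. Write $V=(\mathbf X,N)$ and $H(\mathbf a)=\mathrm{pr}(\mathbf A=\mathbf a\mid V)$. Unit $j$ has event time $T_j$ and censoring time $C_j$, of which $Y_j=\min(T_j,C_j)$ and $\Delta_j=1(T_j\le C_j)$ are observed. Let $S^C_j(t)=\mathrm{pr}(C_j\ge t\mid\mathbf A,V)$.

The potential event time under allocation $\mathbf a$ is $T_j(\mathbf a)$. Fix a horizon $\tau$. Unit $j$ is a *case* under $\mathbf a$ if $T_j(\mathbf a)\le\tau$, and $D(\mathbf a)$ denotes the number of cases.

### 2.2 Target causal estimands

For $\mathbf z\in\mathbb C^N$ let $Q_{\mathbf z}(\mathbf a)=\prod_j z_j^{a_j}(1-z_j)^{1-a_j}$. The target is
$$\Psi=E\Big\{\sum_{\mathbf a}Q_{\mathbf q}(\mathbf a)f(\mathbf a)\Big\},\qquad f(\mathbf a)=\sum_j c_j(a_j)\,\mathcal R\{T_j(\mathbf a)\}.$$
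Here $q_j\in[0,1]$ and $c_j(a)\in[-1,1]$ are known and may depend on $V$. The transformation satisfies $|\mathcal R|\le1$ and vanishes after $\tau$, which covers risks and, after scaling, restricted mean time lost.

The Type B policy has $q_j=\alpha$. Following Lee et al. (2024), let $\mu(\tau;\alpha)$ be the average risk under this policy, and $\mu_a(\tau;\alpha)$ the average risk when a unit's own treatment is set to $a$. If $N=n$ and $\mathcal R(t)=1(t\le\tau)$, then $c_j=1$ gives $\Psi=n\mu(\tau;\alpha)$, and $c_j(a_j)=1(a_j=a)$ gives $\alpha^a(1-\alpha)^{1-a}n\mu_a(\tau;\alpha)$. Errors are thus measured in cases per cluster, so that rarity of the outcome does not make estimation trivial.

### 2.3 Assumptions

**Assumption 1** (Identifying conditions). For some $\epsilon\in(0,1/2]$ and $M\ge1$:

- (I1) Consistency: $T_j=T_j(\mathbf A)$.
- (I2) Exchangeability: $\mathbf T(\mathbf a)\perp\mathbf A\mid V$ for all $\mathbf a$.
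- (I3) Unit-level positivity: $H\ge Q_{\mathbf p}/M$ for some $\mathbf p=\mathbf p(V)\in[\epsilon,1-\epsilon]^N$.
- (I4) Independent censoring: $C_j\perp T_j\mid\mathbf A,V$.
- (I5) Follow-up: $S_j^C(\tau)\ge\epsilon$.

Conditionally independent uptake gives $M=1$. A logit or probit model with a $\mathrm N(0,\sigma^2)$ random intercept $b$ gives $M=(1+n\sigma^2)^{1/2}$, where $\mathbf p$ is the propensity at $b=0$. Indeed, the conditional log likelihood $\ell(b)$ has $\ell''\ge-n$, so by symmetry $H/Q_{\mathbf p}\ge Ee^{\ell'(0)b-nb^2/2}\ge Ee^{-nb^2/2}$.

**Assumption 2** (Contagion).

- (T1) Let $\mathbf a,\mathbf a'$ differ only in coordinate $l$, and let $j\ne l$. If $T_j(\mathbf a)<T_j(\mathbf a')$ and $T_j(\mathbf a)\le\tau$, then $\min\{T_l(\mathbf a),T_l(\mathbf a')\}<T_j(\mathbf a)$.

In words, if the treatment of $l$ changes the event time of $j$, then $l$ has an earlier event under at least one of the two allocations. The following conditions are used where stated.

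- (T2) No harm to the recipient: $T_j(0,\mathbf a_{-j})\le T_j(1,\mathbf a_{-j})$.
- (T3) Bounded outbreaks: $D(\mathbf a)\le d$ for all $\mathbf a$.
- (T4) Exponential tails: $E\{D(\mathbf a)^2\theta^{D(\mathbf a)}\mid V\}\le B$ for all $\mathbf a$, with $\theta>1$.

Condition (T2) does not restrict the sign of spillover.

**Example 1** (Exposure processes). Finitely many exposures occur at strictly increasing times in $(0,\tau]$. Each has a target unit and a type, which is $\{0\}$, $\{1\}$, or $\{0,1\}$. An exposure *succeeds*, making its target a case, if the target is not yet a case and its treatment belongs to the type. The existence, time, target, and type of the next exposure are arbitrary functions of a random seed, the results of earlier exposures, and the treatments of earlier cases. Noncases are given event time $\tau+1$. The seed may contain a contact network, frailties, and infectious periods, so the usual epidemic models with leaky or all-or-nothing vaccines are included.

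Two runs with the same seed that differ only in $a_l$ coincide until the first exposure of $l$ that succeeds in at least one run. Hence (T1) holds. If type $\{1\}$ is never used, that exposure succeeds in the run with $a_l=0$, so (T2) also holds.

For instance, expose the members of a set $S$ in turn with type $\{0\}$, and stop at the first success. Then $D(\mathbf a)=1-\prod_{j\in S}a_j$. Together with constants, these functions span all functions of $\mathbf a$. Thus (T1)–(T3) place the regression of $D$ in no proper linear subspace, even when $d=1$.

### 2.4 Structure of the potential event times

A *decision tree* queries coordinates of $\mathbf a$ adaptively and without repetition. Its leaves partition $\{0,1\}^N$ into subcubes. Although (T1) compares only neighboring allocations, it has the following global consequence.

**Theorem 1.** *Under (T1), for almost every realization of the potential event times there is a decision tree, with one marked edge leaving each internal node, such that:*

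*(i) the set of cases, their event times, and their treatments are constant on each leaf;*

*(ii) if the path of $\mathbf a$ takes the marked edge at a query of $a_j$, then $j$ is a case under $\mathbf a$.*

*Under (T2), the marked edge can always be taken to be $a_j=0$.*

The tree is unobserved and may have depth $N$, but it has observable implications. Let $\mathcal L_\alpha$ be the law of the record in (i) under the Type B policy, and let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws.

**Corollary 1.** *If $N=n$ and (T1), (T2) hold, then $\mathrm{KL}(\mathcal L_\alpha\|\mathcal L_{\alpha'})\le n\mu_0(\tau;\alpha)\,\mathrm{kl}(\alpha,\alpha')$ for all $\alpha,\alpha'\in(0,1)$.*

For estimation, three settings are considered, each with a domain $\Omega\subset\mathbb C$.

| Setting | Conditions | $\Omega$ |
|---|---|---|
| Lens | (T1), (T3) | $\mathbb L=\{\lvert z\rvert<1,\ \lvert 1-z\rvert<1\}$ |
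| Disc | (T1), (T2), (T3) | $\mathbb D=\{\lvert z\rvert<1\}$ |
| Stolz | (T1), (T2), (T4) | $\mathbb S=\{\lvert 1-z\rvert<\theta(1-\lvert z\rvert)\}$ |

**Lemma 1.** *Let $F(\mathbf z)=\sum_{\mathbf a}Q_{\mathbf z}(\mathbf a)E\{f(\mathbf a)\mid V\}$. In the lens and disc settings, $|F(\mathbf z)|\le d(2/\eta)^d$ if every $z_j$ lies in $\Omega$ at distance at least $\eta$ from its boundary. In the Stolz setting, $|F|\le B$ on $\Omega^N$.*

## 3 Methods

### 3.1 A conformal path between policies

Each $\Omega$ is convex and symmetric about the real axis. For $p\in(0,1)$, let $\phi_p:\Omega\to\mathbb D$ be the conformal bijection with $\phi_p(p)=0$ and $\phi_p'(p)>0$. It is real and increasing on $\Omega\cap\mathbb R$. The pseudo-hyperbolic distance between real points is $\rho_\Omega(p,q)=|\phi_p(q)|$. Explicitly,
$$\rho_{\mathbb D}(p,q)=\frac{|q-p|}{1-pq},\qquad \rho_{\mathbb L}(p,q)=\rho_{\mathbb D}\{\psi(p),\psi(q)\},\qquad \psi(z)=\tan\Big(\frac32\arctan\frac{2z-1}{\sqrt3}\Big).$$
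The second formula holds because the arctangent term maps $\mathbb L$ onto the strip $|\mathrm{Re}\,u|<\pi/6$, and the tangent maps $|\mathrm{Re}\,u|<\pi/4$ onto $\mathbb D$.

Assume that $q_j\in\Omega$ and $\rho_\Omega(p_j,q_j)\le r$ for a constant $r\in(0,1)$. For $w\in\mathbb D$ define
$$z_j(w)=\phi_{p_j}^{-1}\{w\,\phi_{p_j}(q_j)/r\}.$$
Then $\mathbf z(w)\in\Omega^N$, $\mathbf z(0)=\mathbf p$, and $\mathbf z(r)=\mathbf q$.

### 3.2 Estimators

Expand $Q_{\mathbf z(w)}(\mathbf a)=\sum_{\nu\ge0}Q^{[\nu]}(\mathbf a)w^\nu$, and set $\widetilde Q_k=\sum_{\nu\le k}r^\nu Q^{[\nu]}$. This is a signed policy: its values are real and sum to one. Given the series of the $z_j$, it is evaluated in $O(Nk^2)$ operations by multiplying truncated series. The proposed estimator is
$$\widehat\Psi_k=\frac1m\sum_{i=1}^m\frac{\widetilde Q_k(\mathbf A_i)}{H(\mathbf A_i)}Z_i,\qquad Z=\sum_j\frac{c_j(A_j)\Delta_j\mathcal R(Y_j)}{S_j^C(Y_j)}.$$
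The choice $k=\infty$ gives the usual unbiased weighted estimator. The tree is never reconstructed, and cases may be censored.

## 4 Theoretical results

### 4.1 Finite sample properties

For $1\le k\le n$ let $v_k=\{40n/(\epsilon k)\}^k$.

**Theorem 2.** *Let Assumption 1 hold. In the lens and disc settings, for every $s\in(r,1)$,*
$$|E\widehat\Psi_k-\Psi|\le b_k:=d\Big\{\frac{4}{\epsilon(1-s)}\Big\}^d\frac{(r/s)^{k+1}}{1-r/s},\qquad \mathrm{var}(\widehat\Psi_k)\le\frac{Md^2v_k}{\epsilon^2m}.$$
*In the Stolz setting, the absolute bias is at most $Br^{k+1}/(1-r)$ and the variance is at most $MBv_k/(\epsilon^2m)$.*

The bias decays geometrically in $k$, uniformly in cluster size, while the variance is polynomial in $n$.

In an observational study, let $\widehat H$, $\widehat S^C_j$, and $\mathbf p\in[\epsilon,1-\epsilon]^N$ be fitted on an independent fold, with $\widehat H\ge Q_{\mathbf p}/M$ and $\widehat S_j^C\ge\epsilon$ on $[0,\tau]$. Conditionally on that fold, define
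$$\mathcal E^2=E\sum_{\mathbf a}\widehat H(\mathbf a)\Big\{\big|H(\mathbf a)/\widehat H(\mathbf a)-1\big|+\max_j\sup_{t\le\tau}\big|\widehat S_j^C-S_j^C\big|(t\mid\mathbf a,V)\Big\}^2 .$$

**Proposition 1.** *Under Assumption 1, in the lens and disc settings, the estimator with these fitted functions has conditional mean absolute error at most $b_k+5d\epsilon^{-2}(Mv_k)^{1/2}(m^{-1/2}+\mathcal E)$.*

Any polynomial nuisance rate therefore suffices for consistency when $d$ is fixed and $n,M=m^{o(1)}$.

### 4.2 Minimax rate

Consider the *benchmark experiment*: $N=n\ge2$, there are no covariates or censoring, and treatments are independent Bernoulli$(p)$ with $p\in(0,1)$ known. The target is $n\mu(\tau;\alpha)$ for a fixed $\alpha\in\Omega\cap[0,1]$ with $\alpha\ne p$. Let $R(m,n)$ be the minimax root mean squared error over all laws of the potential event times in the given setting. The infimum is over all estimators, which may use every treatment and event time.

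**Theorem 3.** *Fix $d\ge1$, and consider the lens or disc setting as $m\to\infty$.*

*(i) If $n/\log m\to\infty$ and $\log n=o(\log m)$, then*
$$R(m,n)=\rho_\Omega(p,\alpha)^{\{1+o(1)\}\kappa},\qquad \kappa=\frac{\log m}{\log(n/\log m)}.$$
*The rate is attained by $\widehat\Psi_k$ for a suitable $k\sim\kappa$.*

*(ii) For any sequence $n=n_m$, $R(m,n)\to0$ if and only if $\log n=o(\log m)$. This also holds in the Stolz setting when $B\ge\theta$.*

*For $0<\alpha<1$, the same statements hold for $n\mu_0(\tau;\alpha)$ and $n\mu_1(\tau;\alpha)$.*

The factual quantities are estimable at rate $m^{-1/2}$. The theorem therefore also gives the rates for overall and spillover effects comparing $\alpha$ with $p$.

The gain is due to (T1). Without it, compare a population having no cases with one in which unit $n$ is a case exactly when the others' treated proportion is closer to $\alpha$ than to $p$. Both satisfy (T2) and (T3) with $d=1$. Their targets differ by $1-o(1)$, but Hoeffding's inequality bounds the total variation between the samples by $me^{-(n-1)(\alpha-p)^2/2}$. Contagion thus raises the largest tolerable cluster size from order $\log m$ to $m^{o(1)}$.

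The disc setting also reveals an asymmetry. Withdrawing the vaccine has $\rho_{\mathbb D}(p,0)=p<1$, so its effect can be learned from polynomially many clusters. Universal vaccination lies on the boundary of $\mathbb D$ and needs exponentially many. To see this, expose all units in turn with type $\{0\}$, stopping at the first success. A further exposure of type $\{0,1\}$ after $n$ failures changes $n\mu(\tau;1)$ by one, but changes a cluster's data only with probability $p^n$.

### 4.3 Number of clusters required

The next result is uniform in cluster size, outbreak size, and accuracy. Let $m^*(n,d,\delta)$ be the least $m$ with $R(m,n)\le\delta$.

**Theorem 4.** *Fix distinct $p,\alpha\in(0,1)$. There are positive constants $c,C,\delta_0$, depending only on $p$ and $\alpha$, such that in both the lens and disc settings*
$$cK\log(2+n/K)\le\log m^*(n,d,\delta)\le CK\log(2+n/K),\qquad K=d+\log(1/\delta),$$
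*whenever $1\le d\le n$ and $e^{-n}\le\delta\le\delta_0$.*

At a fixed small error, the cost is therefore exponential in $n$ exactly when outbreaks can reach a positive fraction of the cluster.

## 5 Numerical illustration

Take the disc setting with $p=0.45$ and $\alpha=0.6$, coverages considered for the cholera study by Lee et al. (2024). Then $r=\rho_{\mathbb D}(p,\alpha)\approx0.205$ and $z_j(w)=(p+w)/(1+pw)$. With $u=(1-p^2)r$ and $\xi_j=(A_j-p)/\{p(1-p)\}$, the first two weights in the benchmark experiment are
$$\frac{\widetilde Q_1}{H}=1+u\sum_j\xi_j,\qquad \frac{\widetilde Q_2}{H}=1+u(1-pr)\sum_j\xi_j+u^2\sum_{j<l}\xi_j\xi_l .$$
Their second moments follow by orthogonality and are compared with (1) below.

| $n$ | $k=1$ | $k=2$ | Usual weight |
|---|---|---|---|
| 20 | 3.2 | 5.0 | 5.7 |
| 50 | 6.4 | 20 | 78 |
| 100 | 12 | 68 | $6.0\times10^3$ |
| 239 | 27 | 357 | $1.1\times10^9$ |

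These are exact calculations for independent uptake, rounded for display. They are not a reanalysis of the study.

## 6 Discussion

Several limitations remain. First, (T1) requires the recorded event to precede onward transmission. It can fail if the event is clinical illness and asymptomatic people transmit, as can happen with cholera. Conditions (T3) and (T4) also concern allocations that are not observed. Second, the constants in Theorem 2 are conservative, and the bias is not negligible at the optimal $k$. Confidence intervals must allow for it, for example by adding $b_k$ to a Chebyshev half-width. Third, the lower bounds are for independent uptake, and designs with widely varying coverage may permit faster rates. Finally, the exact exponent under (T4) is not determined, and policies that condition on the treated proportion are not covered.

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

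Fix the potential event times. The construction maintains a subcube $\mathcal C$, its set $J$ of fixed coordinates, and a set $I\subseteq J$ of units whose event times are constant on $\mathcal C$ and at most $\tau$. Initially $I=J=\emptyset$. Let
$$t=\min\{T_j(\mathbf a):\mathbf a\in\mathcal C,\ j\notin I\},$$
with $\min\emptyset=\infty$. If $t>\tau$, make $\mathcal C$ a leaf. Its cases are exactly $I$, so (i) holds there.

Otherwise, choose a minimizer $(j,\mathbf a^*)$. The key claim is that
$$T_j=t\quad\text{throughout}\quad\mathcal C^*=\{\mathbf a\in\mathcal C:a_j=a_j^*\}.$$
The subcube $\mathcal C^*$ is connected by flips of coordinates $l\notin J\cup\{j\}$. If the claim failed, some such flip would join $\mathbf a$ and $\mathbf a'$ with $T_j(\mathbf a)=t<T_j(\mathbf a')$. By (T1), $T_l<t$ at one of these points. Since $l\notin I$, this contradicts the definition of $t$.

If $j\in J$, then $\mathcal C^*=\mathcal C$; add $j$ to $I$ and continue. If $j\notin J$, query $a_j$ and mark the edge $a_j=a_j^*$. Add $j$ to $J$ in both children and to $I$ in the marked child. Every step increases $|I|+|J|$, so the construction ends, and (ii) holds. Under (T2), when $j\notin J$, replacing $a_j^*$ by $0$ gives another minimizer. This proves the theorem.

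For the corollary, the event that $a_j$ is queried does not depend on $a_j$. By (ii), it implies $T_j(0,\mathbf a_{-j})\le\tau$. Given the potential event times, the divergence between the two laws of the leaf is therefore
$$\mathrm{kl}(\alpha,\alpha')\sum_j\mathrm{pr}_\alpha(a_j\text{ is queried})\le \mathrm{kl}(\alpha,\alpha')\sum_j\mathrm{pr}_\alpha\{T_j(0,\mathbf A_{-j})\le\tau\}.$$
The record is a function of the leaf. Data processing and joint convexity of the divergence complete the proof. ∎

### A.2 Proof of Lemma 1

Give an edge $a_j=1$ weight $z_j$ and an edge $a_j=0$ weight $1-z_j$. The sum of $Q_{\mathbf z}$ over a leaf is the product of the weights on its path. By Theorem 1, $f$ and $D$ are constant on each leaf, $|f|\le D$, and the path has at most $D$ marked edges.

In the lens and disc settings, unmarked edges have modulus at most $1-\eta$ and marked edges have modulus at most $2$. Put $u=2/\eta\ge1$. A tree with at most $h$ marked edges on every path has total absolute leaf weight at most $u^h$. This is clear for a single leaf. Otherwise $h\ge1$, and induction on the depth gives the bound
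$$(1-\eta)u^h+2u^{h-1}=u^h.$$
Take $h=d$ and then conditional expectations.

In the Stolz setting, each marked edge has modulus at most $\theta(1-|z_j|)$ and each unmarked edge has modulus $|z_j|$. With $|\mathbf z|=(|z_j|)_j$, it follows that
$$|F(\mathbf z)|\le\sum_{\mathbf a}Q_{|\mathbf z|}(\mathbf a)E\{D(\mathbf a)\theta^{D(\mathbf a)}\mid V\}\le B.\qquad∎$$

### A.3 Proof of Theorem 2

Let $g(\mathbf a)=E\{f(\mathbf a)\mid V\}$. Assumption 1 gives $E(Z\mid\mathbf A=\mathbf a,V)=g(\mathbf a)$ and $|Z|\le D(\mathbf A)/\epsilon$.

*Bias.* Given $V$, the function $G(w)=F\{\mathbf z(w)\}=\sum_\nu G_\nu w^\nu$ is holomorphic on $\mathbb D$, and
$$\Psi-E\widehat\Psi_k=E\sum_{\nu>k}G_\nu r^\nu .$$
For $|\zeta|=1$, the function $1-\mathrm{Re}\{\zeta z_j(w)\}$ is positive and harmonic, and is at least $\epsilon$ at $w=0$. By Harnack's inequality it is at least $\epsilon(1-s)/2$ on $|w|=s$. Hence $1-|z_j(w)|\ge\epsilon(1-s)/2$ there. In the lens setting the same argument applies to $1-z_j$.

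Lemma 1 and Cauchy's estimate now give $|G_\nu|\le d[4/\{\epsilon(1-s)\}]^ds^{-\nu}$. In the Stolz setting they give $|G_\nu|\le B$. Summing over $\nu>k$ proves the bias bounds.

*Variance.* Define the norm $\|h\|^2=\sum_{\mathbf a}|h(\mathbf a)|^2/Q_{\mathbf p}(\mathbf a)$. Since $\Omega\subseteq\mathbb D$, Schwarz's lemma gives $|z_j(w)-p_j|\le2|w|$. Thus
$$\|Q_{\mathbf z(w)}\|^2=\prod_j\Big\{1+\frac{|z_j(w)-p_j|^2}{p_j(1-p_j)}\Big\}\le\exp(8n|w|^2/\epsilon).$$
Cauchy's estimate at radius $t=\{\epsilon k/(8n)\}^{1/2}\le1/4$ yields $\|Q^{[\nu]}\|\le e^{k/2}t^{-\nu}$. Therefore
$$\|\widetilde Q_k\|^2\le\tfrac{16}{9}\,e^kt^{-2k}\le v_k. \tag{S1}$$
By (I3), $\sum_{\mathbf a}\widetilde Q_k^2/H\le Mv_k$. Also $E(Z^2\mid\mathbf A,V)$ is at most $d^2/\epsilon^2$ under (T3) and at most $B/\epsilon^2$ under (T4). The variance bounds follow. ∎

### A.4 Proof of Proposition 1

Condition on the training fold. Let $\widehat Z$ use $\widehat S^C$, let $\widehat g(\mathbf a)=E(\widehat Z\mid\mathbf A=\mathbf a,V)$, and put $U=d\epsilon^{-2}(Mv_k)^{1/2}$. The truncation error is still at most $b_k$. The additional bias is
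$$E\sum_{\mathbf a}\widetilde Q_k\{(H/\widehat H-1)\widehat g+\widehat g-g\}.$$
Here $|\widehat g|\le d/\epsilon$ and $|\widehat g-g|\le d\epsilon^{-2}\max_j\sup_{t\le\tau}|\widehat S_j^C-S_j^C|$. By (S1), $\sum_{\mathbf a}\widetilde Q_k^2/\widehat H\le Mv_k$, so the Cauchy–Schwarz inequality bounds this bias by $U\mathcal E$.

Split each summand of the estimator according to whether $H(\mathbf A)\le2\widehat H(\mathbf A)$. The first part has second moment at most $2U^2$. On the complement, $H/\widehat H\le2|H/\widehat H-1|$, so the second part has absolute mean at most $2U\mathcal E$. The centered sample average thus has absolute mean at most $U(2/m)^{1/2}+4U\mathcal E$. ∎

### A.5 Two lower bounds

From here on, consider the benchmark experiment with $\epsilon=\min(p,1-p)$. Le Cam's two-point inequality is used in the following form. If two sample laws have total variation at most $1/2$, then $R$ is at least one quarter of the difference between their targets.

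**Lemma 2.** *In the lens or disc setting with $d\ge1$, there is $c=c(p,\alpha)>0$ such that, for every even $k\ge2$,*
$$m\le(\epsilon^2n/k)^k\quad\Longrightarrow\quad R(m,n)\ge c\,\rho_\Omega(p,\alpha)^k/k.$$

*Proof. Step 1: an extremal function.* Put $\eta=\epsilon/k$ and
$$h(z)=\big[\phi_p\{(1-1/k)z+p/k\}\big]^k.$$
Let $\Omega_\eta$ be the closed disc or lens obtained by replacing the radii $1$ in $\Omega$ by $1+\eta$. If $|z|\le1+\eta$, then $|(1-1/k)z+p/k|<1$. The same holds with $z,p$ replaced by $1-z,1-p$. Thus $h$ is holomorphic near $\Omega_\eta$, and $|h|\le1$ there.

Apply Cauchy's formula on $\partial\Omega_\eta$ at $x\in[0,1]$. On the arc $|\zeta|=1+\eta$, expand $(\zeta-x)^{-1}$ in powers of $x$. On the arc $|1-\zeta|=1+\eta$, if present, expand it in powers of $1-x$. The contour has length at most $2\pi(1+\eta)$. Since $h(x)$ is real, taking real parts gives
$$h(x)=\sum_{L\ge0}\gamma_{0L}x^L+\sum_{L\ge0}\gamma_{1L}(1-x)^L,\qquad\sum_{\sigma,L}|\gamma_{\sigma L}|\le\frac{1+\eta}{\eta}\le\frac{2k}{\epsilon}.$$
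For the disc, all $\gamma_{1L}$ are zero.

*Step 2: two exposure processes.* Let $\beta=4k/\epsilon$. Draw a triple $(\sigma,L,\xi)$ as follows. For each $\sigma$ and $L$, choose $(\sigma,L,\operatorname{sign}\gamma_{\sigma L})$ with probability $|\gamma_{\sigma L}|/\beta$. With the remaining probability, which is at least $1/2$, choose $(0,0,0)$.

Schedule $L$ equally spaced exposures of type $\{\sigma\}$ in $(0,\tau/2]$, with targets drawn independently and uniformly from $\{1,\dots,n-1\}$. The first success ends the process. If none succeeds, then under $P_\pm$ unit $n$ receives an exposure of type $\{0,1\}$ at time $\tau$ with probability $(1\pm\xi)/2$. There is at most one case, and by Example 1 both laws belong to the setting.

Given $\mathbf a$, let $x$ be the mean of $a_1,\dots,a_{n-1}$. The scheduled exposures all fail with probability $x^L$ if $\sigma=0$, and $(1-x)^L$ if $\sigma=1$. Outcomes with a case among the first $n-1$ units have the same probabilities under $P_+$ and $P_-$. The only other outcomes are "unit $n$ is a case" and "no case". Each has probability at least $1/4$ under both laws. Their probabilities under $P_+$ exceed those under $P_-$ by $h(x)/\beta$ and $-h(x)/\beta$, respectively.

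*Step 3: the data are close.* Since $\beta\ge16$, the conditional $\chi^2$ divergence is at most $8h(x)^2/\beta^2\le h(x)^2/32$. The disc of radius $\epsilon$ about $p$ lies in $\Omega$. Schwarz's lemma on that disc, and $|\phi_p|<1$ outside it, give $|h(x)|\le(|x-p|/\epsilon)^k$. Integrating Hoeffding's inequality gives
$$E_p|x-p|^{2k}\le 2\,k!\,\{2(n-1)\}^{-k}\le2(k/n)^k.$$
The Kullback–Leibler divergence between the samples is therefore at most $m\{k/(\epsilon^2n)\}^k/16\le1/16$. By Pinsker's inequality their total variation is below $1/2$.

*Step 4: the targets are separated.* The targets differ by $E_\alpha h(x)/\beta$. On $[0,1]$, $h$ is nonnegative and increases as $x$ moves away from $p$ on either side. Both $\mathrm{pr}_\alpha(x\ge\alpha)$ and $\mathrm{pr}_\alpha(x\le\alpha)$ are bounded below uniformly in $n$. This is trivial for $\alpha=0$; otherwise they are positive and tend to $1/2$. Hence $E_\alpha h(x)\ge c'h(\alpha)$.

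Finally, $\log|\phi_p|$ is Lipschitz between $(p+\alpha)/2$ and $\alpha$, so
$$h(\alpha)=|\phi_p\{\alpha-(\alpha-p)/k\}|^k\ge c''\rho_\Omega(p,\alpha)^k.$$
Le Cam's inequality completes the proof. ∎

Only the risk of unit $n$ differs between $P_+$ and $P_-$, and it does not depend on $a_n$. Lemma 2 therefore holds for $n\mu_0$ and $n\mu_1$ as well.

**Lemma 3.** *Let $\alpha\in(0,1)$. There are $\gamma,b_0>0$, depending only on $p$ and $\alpha$, with the following property in the disc setting. If $b$ is an integer with $b_0\le b<d\le n$, and $v=\lfloor(n-1)/b\rfloor$, then $m\le v^{\gamma b}/100$ implies $R(m,n)\ge1/16$.*

*Proof. Step 1: a function with no low order terms.* On $\{0,1\}^b$, the functions
$$e_S(\mathbf y)=\prod_{l\in S}\frac{y_l-p}{\{p(1-p)\}^{1/2}}$$
are orthonormal under independent Bernoulli$(p)$ sampling, and $e_S^2\le\epsilon^{-|S|}$. Let $W$ be the set of $\mathbf y$ whose mean is closer to $\alpha$ than to $p$. Both $\mathrm{pr}_p(W)$ and $\mathrm{pr}_\alpha(W^c)$ are at most $e^{-b(\alpha-p)^2/2}$.

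Let $\Pi$ be the projection onto the span of the $e_S$ with $|S|\le\gamma b$. For $\gamma<1$ there are at most $(e/\gamma)^{\gamma b}$ such sets, so
$$\|\Pi1_W\|_\infty\le e^{-b(\alpha-p)^2/2}\{e/(\gamma\epsilon)\}^{\gamma b}.$$
Choose $\gamma$ small and $b_0$ large so that this is at most $1/4$ and $\mathrm{pr}_\alpha(W)\ge3/4$. Then $h=(1_W-\Pi1_W)/2$ satisfies
$$|h|\le5/8,\qquad E_\alpha h\ge1/4,\qquad h=\sum_{|S|>\gamma b}h_Se_S.$$
Extend $h$ multilinearly to $[0,1]^b$.

*Step 2: two exposure processes.* Take $b$ disjoint blocks of $v$ units among the first $n-1$. Divide $[0,\tau/2]$ into $b$ equal windows, and draw $U_l$ independently and uniformly from the first half of window $l$. Expose the members of block $l$ in uniformly random order, with type $\{0\}$, at times $U_l+\iota,U_l+2\iota,\dots$. Stop within each block at its first success. The spacing $\iota>0$ is small enough to keep the exposures in their windows.

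Let $y_l=1$ if the first exposure in block $l$ fails, and $y_l=0$ otherwise. Under $P_\pm$, unit $n$ receives an exposure of type $\{0,1\}$ at $\tau$ with probability $\{1\pm h(\mathbf y)\}/2$. Conditions (T1) and (T2) hold, and there are at most $b+1\le d$ cases. Under the policy the $y_l$ are independent Bernoulli$(\alpha)$, so the targets differ by $E_\alpha h\ge1/4$.

*Step 3: the data are close.* Given the treatments, the orders, and the final coin, a case time in block $l$ is $U_l$ shifted by at most $v\iota$. As $\iota\to0$, the data laws therefore converge in total variation to laws in which these times equal $U_l$.

Given $\mathbf a$, the identity of the first untreated unit in a random order is independent of the pattern of treatments in that order. In the limiting laws, the data from the blocks are thus independent of $\mathbf y$ given $\mathbf a$. The $y_l$ are conditionally independent Bernoulli$(x_l)$, where $x_l$ is the treated proportion in block $l$. Hence, given all other data, unit $n$ is a case with probability $\{1\pm h(\mathbf x)\}/2$.

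The $x_l$ are independent, with mean $p$ and variance $p(1-p)/v$. The $\chi^2$ divergence per cluster is therefore
$$E_p\frac{4h(\mathbf x)^2}{1-h(\mathbf x)^2}\le7E_ph(\mathbf x)^2=7\sum_Sh_S^2v^{-|S|}\le7v^{-\gamma b}.$$
The limiting samples have Kullback–Leibler divergence at most $0.07$. For small enough $\iota$, the actual samples have total variation below $1/2$, and Le Cam's inequality applies. ∎

### A.6 Proof of Theorem 3

Take $r=\rho_\Omega(p,\alpha)$ and $M=1$.

(i) The hypotheses give $\kappa\to\infty$, $\kappa=o(\log m)$, and $\kappa=o(n)$. If $k\sim\lambda\kappa$ for a fixed $\lambda>0$, then for any constant $C>0$,
$$k\log(Cn/k)=\{\lambda+o(1)\}\log m. \tag{S2}$$
For $\lambda<1$, Theorem 2 and (S2) give standard deviation at most $m^{-(1-\lambda)/2+o(1)}$. This is $o(r^\kappa)$ because $\kappa=o(\log m)$. The bias is $O\{(r/s)^k\}$, so
$$\limsup\kappa^{-1}\log R\le\lambda\log(r/s).$$
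Let $\lambda,s\uparrow1$. A diagonal choice gives a sequence $k\sim\kappa$ attaining the limit.

For $\lambda>1$ and even $k$, (S2) shows that Lemma 2 eventually applies. Thus $\liminf\kappa^{-1}\log R\ge\lambda\log r$. Let $\lambda\downarrow1$.

(ii) Suppose $\log n=o(\log m)$, and fix $k$. Use $\widehat\Psi_k$ if $n\ge k$ and $\widehat\Psi_\infty$ otherwise. The variance tends to zero, so $\limsup R$ is at most the bias bound of Theorem 2. Let $k\to\infty$.

Conversely, if $\log n\ne o(\log m)$, then $n\ge m^\lambda$ along a subsequence for some $\lambda>0$. Lemma 2 with a fixed even $k>1/\lambda$ bounds $R$ away from zero along it. The disc construction has $D\le1$, so it also satisfies (T4) when $B\ge\theta$.

The statements for $\mu_0$ and $\mu_1$ follow from Section 2.2 and the remark after Lemma 2. ∎

### A.7 Proof of Theorem 4

The disc model is contained in the lens model. It suffices to prove the upper bound for the lens and the lower bound for the disc.

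*Upper bound.* Take $r=\rho_{\mathbb L}(p,\alpha)$ and $s=(1+r)/2$. For a sufficiently large constant $C_1\ge1$, the choice $k=\lceil C_1K\rceil$ gives $b_k\le\delta/2$. If $k\le n$, Theorem 2 shows that $m\ge4d^2v_k/(\epsilon\delta)^2$ suffices. The logarithm of this quantity is $O\{K\log(2+n/K)\}$. If $k>n$, use $\widehat\Psi_\infty$, whose variance is at most $d^2\epsilon^{-n}/m$. Then $\log m^*=O\{n+\log(1/\delta)\}=O(K)$.

*Lower bound when $d\le\log(1/\delta)$.* Let $k$ be the largest even integer not exceeding $c_1\log(1/\delta)$, so that $k\le c_1n$. Choose first $c_1<1$ and then $\delta_0$ small enough that, with $c$ as in Lemma 2,
$$k\ge\max(2,c_1K/4),\qquad c\,\rho_{\mathbb D}(p,\alpha)^k/k>\delta,\qquad \epsilon^2n/k\ge(2+n/k)^{1/2}.$$
Since $k\le K$, Lemma 2 gives
$$\log m^*\ge k\log(\epsilon^2n/k)\ge(c_1/8)K\log(2+n/K).$$

*Lower bound when $d>\log(1/\delta)$.* Here $d\le K<2d$ and $d>\log(1/\delta_0)$. Put $b=\lfloor d/8\rfloor$. For small $\delta_0$, both $b\ge b_0$ and $\delta<1/16$ hold, and $v\ge8(n-1)/d-1\ge2+n/d$. Lemma 3 gives
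$$\log m^*\ge\gamma\lfloor d/8\rfloor\log(2+n/K)-\log100.$$
Decreasing $\delta_0$ once more makes $d$ large enough to absorb the constant, which proves the bound. ∎
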